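\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\prob}{P}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Worst-Case Thresholds for Maximum Satisfiability of Regular Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $k$-SAT formulas in which every literal occurs in exactly $r$ clauses.
Such a formula is $p$-satisfiable if some assignment satisfies at least a
fraction $1-2^{-k}+p2^{-k}$ of its clauses. Rathi, Aurell, Rasmussen, and
Skoglund bounded the degree $r$ at which a \emph{random} regular formula stops
being $p$-satisfiable. We ask for the degree at which \emph{some} regular formula
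does. For every fixed $p\in(0,1]$ the answer is $\Theta(2^k/k)$, within a factor
$O(\ln(2/p))$ of the degree up to which the local lemma satisfies all clauses.
At degree $O(2^k\ln k/k)$ we construct regular formulas in which every
assignment violates exactly a fraction $2^{-k}$ of the clauses. They come from
a partition of a Boolean cube into $2^k$ subcubes of codimension $k$ in which
each coordinate is fixed by only a fraction $O(\ln k/k)$ of the subcubes. These
two bounds are optimal up to the factor $\ln k$. Finally, for large $k$ and
$p\geq 2^{-ck}$, where $c>0$ is an absolute constant, it is NP-hard to tell
satisfiable regular formulas from those which are not $p$-satisfiable, already
at degree $O(\min\{\ln(2/p),\ln k\}\,2^k/k)$.
\end{abstract}

\section{Regular Formulas and the Worst Case}
A $k$-SAT formula is a conjunction of $m\geq1$ clauses over $n$ Boolean
variables, each clause being a disjunction of $k$ literals. All our formulas are
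\emph{simple}, meaning that the literals of a clause belong to $k$ different
variables. A formula is \emph{$r$-regular} if each of the $2n$ literals lies in
exactly $r$ clauses \cite{BDIS05}. Its clause density is then $\alpha=2r/k$. A
uniformly random assignment violates a fraction $2^{-k}$ of the clauses on
average. For $p\in(0,1]$, a formula is \emph{$p$-satisfiable} if some assignment
violates at most $(1-p)2^{-k}m$ clauses. We call a formula \emph{flat} if every
assignment violates exactly $2^{-k}m$ clauses. Equivalently, it is not
$p$-satisfiable for any $p>0$.

For uniformly random formulas, Achlioptas, Naor, and Peres \cite{ANP07} showed
that $p$-satisfiability is lost at a density asymptotic, for large $k$, to
$2^k\ln2/(p+(1-p)\ln(1-p))$. Rathi, Aurell, Rasmussen, and Skoglund
\cite{RARS} proved the same upper bound for random regular formulas, and gave
numerical evidence that their second moment lower bound approaches it. For fixed
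$p$ this corresponds to a literal degree of order $k2^k$.

A density alone gives no useful guarantee for an individual formula, since all
the clauses may sit on a few variables. A literal degree does. So in the regular
model it makes sense to replace ``with high probability'' by ``always'' in the
definition of the threshold. We set
\begin{align}
r(k,p)\triangleq\max\{r:\ &\text{for all $r'\leq r$, every $r'$-regular}\nonumber\\
&\text{formula is $p$-satisfiable}\},\label{eq:defr}\\
r^*(k,p)\triangleq\min\{r:\ &\text{for all $r'\geq r$, some $r'$-regular}\nonumber\\
&\text{formula is not $p$-satisfiable}\}.\label{eq:defrstar}
\end{align}
Clearly $r(k,p)<r^*(k,p)$. Our question is how large these thresholds are.

The case $p=1$ is classical, with a bound on the number of occurrences in place
of regularity \cite{KST93}. The local lemma guarantees satisfiability up to
degree of order $2^k/k$. Unsatisfiable formulas were found at degree
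$O(2^k/k^{0.26})$ by Savick\'y and Sgall \cite{SS00}, at degree $O(2^k\ln k/k)$
by Hoory and Szeider \cite{HS06}, and at degree $O(2^k/k)$ by Gebauer
\cite{Geb12}. Gebauer, Szab\'o, and Tardos \cite{GST16} determined the constant.
These results force one violated clause. This does not settle any $p<1$, because
a minimally unsatisfiable formula is $p$-satisfiable as soon as
$m\geq2^k/(1-p)$.

For $p<1$, Haeupler, Saha, and Srinivasan \cite{HSS11} and Harris and Srinivasan
\cite{HaS17} showed that one can still beat a random assignment when the
condition of the local lemma fails by a factor less than $e$. Their guarantee
thus ends at degree of order $2^k/k$. In the other direction, the formula made of
all $2^k$ clauses on $k$ variables is flat and has degree $2^{k-1}$. Composing a
small subcube partition with itself, as in \cite{SS00}, saves a factor
$k^{0.26}$. We know of no better earlier bound for flat formulas.

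We show that for $k\geq4$ and $p\in(0,1]$,
\begin{equation}\label{eq:main}
\left\lfloor\frac{2^k/e-1}{k}\right\rfloor\leq r(k,p)<r^*(k,p)\leq\lceil K R(k,p)\rceil,
\end{equation}
where $K$ is an absolute constant and
\begin{equation}\label{eq:defR}
R(k,p)\triangleq\min\{\ln(2/p),\ln k\}\,\frac{2^k}{k}.
\end{equation}
The lower bound is the local lemma, and the upper bound is our contribution
(Theorem~\ref{thm:main}). In particular, flat formulas exist at degree
$O(2^k\ln k/k)$. They are obtained from a subcube partition in which every
coordinate is rarely fixed (Theorem~\ref{thm:partition}).

The same construction has a computational consequence. Without a degree bound,
H{\aa}stad \cite{Has01} proved for all $k\geq3$ and $p>0$ that it is NP-hard to
distinguish satisfiable formulas from formulas which are not $p$-satisfiable; see
\cite{Tre01} for versions with bounded degree. Near the local lemma bound,
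hardness of approximation within \emph{some} factor was known
\cite{BKS03,GST16}. For large $k$ and $p\geq2^{-ck}$, we obtain H{\aa}stad's gap
on regular formulas of degree $O(R(k,p))$ (Theorem~\ref{thm:hard}).

Our building block is due to Benjamini, Schramm, and Wilson \cite{BSW05}, who
constructed Boolean functions that can be evaluated while each bit is unlikely to
be read. In their construction the bits are pointers in a cyclically layered
graph. A cycle is found by following a few walks from random starting points, or
all walks from a random layer. We use both procedures, on a graph with a different
wiring. Their algorithms use external coins and read few bits only on average. A
formula has no coins, and none of its clauses may be long. We deal with the first
obstacle by a recursion in which a smaller instance supplies the coins, and these
enter a clause only when the procedure fails. For flat formulas we deal with the
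second by letting each cycle name the layer which certifies its uniqueness.

In the next section we record the lower bounds. The construction follows in
Section~\ref{sec:covers}, and its applications in Sections~\ref{sec:upper}
and~\ref{sec:hard}. We have not tried to optimize constants.

\section{Lower Bound on Threshold via Conflicts}
Two clauses \emph{conflict} if one contains a literal whose negation lies in the
other. The lopsided local lemma \cite{ES91} implies that a $k$-SAT formula is
satisfiable if each clause conflicts with at most $2^k/e-1$ others. A satisfying
assignment can then be found in expected polynomial time \cite{MT10}. The
following lemma collects two standard consequences of counting conflicts.

\begin{lemma}\label{lem:lower}
Consider an $r$-regular $k$-SAT formula. If $kr\leq2^k/e-1$, then it is
satisfiable. If it is flat, then $kr\geq2^k-1$.
\end{lemma}
\begin{IEEEproof}
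Each clause conflicts with at most $kr$ others, which gives the first claim. For
the second, take a uniformly random assignment and consider the indicators that
the clauses are violated. Each has variance $2^{-k}-4^{-k}$. Two of them have
covariance $-4^{-k}$ if the clauses conflict, and non-negative covariance
otherwise. The variance of their sum is therefore at least
$m4^{-k}(2^k-1-kr)$. For a flat formula this variance is zero.
\end{IEEEproof}

\section{Covers and Partitions of Small Load}\label{sec:covers}
It is convenient to replace a clause by the set of assignments which violate it,
and to allow different lengths. A \emph{cube} $C$ is a nonempty set of conditions
$v=b$, where the $v$ are distinct variables and $b\in\{0,1\}$. Its \emph{size}
$|C|$ is the number of conditions. An assignment \emph{lies in} $C$ if it meets
all of them. A \emph{family} $\cP$ is a finite multiset of cubes, and
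$U_\cP(x)$ is the number of its cubes in which $x$ lies. We call $\cP$ a
\emph{cover} if $U_\cP\geq1$ everywhere, and a \emph{partition} if $U_\cP=1$
everywhere. The \emph{width} of $\cP$ is the largest size of a cube. Its
\emph{mass} and its \emph{load} are
\[
\mu(\cP)\triangleq\sum_{C\in\cP}2^{-|C|},\qquad
\delta(\cP)\triangleq\max_v\sum_{C\in\cP:\,C\text{ fixes }v}2^{-|C|}.
\]
The last sum is the load of the variable $v$. Note that $\mu(\cP)$ is the
average of $U_\cP$, and that
\begin{equation}\label{eq:onecube}
2^{-|C|}\leq\delta(\cP)\quad\text{for all }C\in\cP.
\end{equation}
We want covers of mass close to one whose load is about the reciprocal of their
width. The leaves of a decision tree will not do, as the root has load one. We
use many trees instead, which share their certificates of acceptance.

A \emph{test of order $h$, length $\ell$, and error $\epsilon$} consists of a
family $\cT$ and of decision trees $T_s$, $s\in\{0,1\}^h$, with leaves labeled
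``accept'' or ``reject'', such that the following hold.
\begin{enumerate}
\item If $T_s$ accepts $x$, then $x$ lies in a cube of $\cT$.
\item The trees have depth at most $\ell$. The family $\cT$ has width at most
$\ell$, mass at most $1$, and load at most $5\cdot2^{-h}$.
\item For independent uniform $s$ and $x$, the tree $T_s$ rejects with
probability at most $\epsilon$, and it reads any given variable with probability
at most $5\cdot2^{-h}$.
\end{enumerate}
The test is \emph{exact} if, in addition, the cubes of $\cT$ are pairwise
disjoint and every $T_s$ accepts every assignment which lies in one of them. Trees
never read a variable twice, and we identify a leaf with the conditions on the
path to it. In the following lemma we assemble tests of increasing order into a
cover.

\begin{lemma}[Recursion]\label{lem:lift}
Let $h\geq0$ and $\epsilon\leq1/2$. Suppose that for $j=1,\dots,h$ there is a
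test of order $j$, length $\ell_j$, and error $\epsilon$. Then there is a cover
$\cP_h$ of width at most $1+\sum_{j=1}^h(j+\ell_j)$ with
\[
\mu(\cP_h)\leq\frac1{1-\epsilon},\qquad\delta(\cP_h)\leq15\cdot2^{-h}.
\]
If all the tests are exact, then $\cP_h$ is a partition.
\end{lemma}
\begin{IEEEproof}
Let $\cP_0$ consist of the two cubes $v=0$ and $v=1$. Given $\cP_{j-1}$, take the
test of order $j$ on new variables. For each $C\in\cP_{j-1}$ take a further
string $y_C$ of $j$ new variables. Let $\cP_j$ consist of the cubes of $\cT$ and
of all cubes
\begin{equation}\label{eq:derived}
C\wedge(y_C=s)\wedge B,
\end{equation}
where $C\in\cP_{j-1}$, $s\in\{0,1\}^j$, and $B$ is a rejecting leaf of $T_s$. The
width grows by at most $j+\ell_j$.

Any assignment lies in some $C\in\cP_{j-1}$. Let $s$ be its value on $y_C$. If
$T_s$ accepts, the assignment lies in a cube of $\cT$. Otherwise it lies in a
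cube (\ref{eq:derived}). Hence $\cP_j$ is a cover. Now suppose that $\cP_{j-1}$
is a partition and the test is exact. An assignment in a cube of $\cT$ lies in no
other cube of $\cT$, and in no cube (\ref{eq:derived}) since all trees accept it.
Any other assignment determines $C$, $s$, and $B$ uniquely. Hence $\cP_j$ is a
partition.

The cubes (\ref{eq:derived}) with a given $C$ have total mass at most
$\epsilon2^{-|C|}$. Therefore
$\mu(\cP_j)\leq1+\epsilon\mu(\cP_{j-1})\leq1/(1-\epsilon)$. By the same bound and
(\ref{eq:onecube}), the variables of $\cP_{j-1}$ and of the strings $y_C$ have
load at most $\epsilon\delta(\cP_{j-1})\leq15\cdot2^{-j}$. A variable of the test
has load at most $5\cdot2^{-j}(1+\mu(\cP_{j-1}))\leq15\cdot2^{-j}$.
\end{IEEEproof}

We now describe the graph on which our tests run. Let $h\geq1$ and $w=2^h$. Fix
an integer $L$ and a \emph{wiring} $a=(a_t)_{t\in\Z_L}$ with $a_t\in\F_2^h$. The
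nodes are the pairs $(t,s)\in\Z_L\times\F_2^h$, and $t$ is the \emph{layer} of
the node. Each node carries a variable $x_{t,s}$. A walk at $(t,s)$ reads this
variable and moves to
\[
(t+1,\;s+x_{t,s}a_t).
\]
Two walks which meet stay together. For any $s'\in\F_2^h$, the translation
$(t,s)\mapsto(t,s+s')$ preserves this rule. Consequently, if $x$ is uniform and a
walk starts at a uniform node of layer $0$, then at each time it is uniform on
its current layer.

Let $s\in\F_2^h$ and $b\in\{0,1\}^L$ satisfy $\sum_{t=0}^{L-1}b_ta_t=0$. The
statement that the walk from $(0,s)$ reads $b_0,\dots,b_{L-1}$ in its first $L$
steps is a cube of size $L$. We call it a \emph{loop}. The loops in which $x$
lies correspond to the nodes of layer $0$ whose walk returns after $L$ steps. In
the following lemma a single walk is used to look for a loop.

\begin{lemma}\label{lem:approx}
Let $h\geq1$, $\epsilon\in(0,1/2]$, and $\lambda=\lceil2\ln(2/\epsilon)\rceil$.
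There is a test of order $h$, length $2\lambda2^h$, and error $\epsilon$.
\end{lemma}
\begin{IEEEproof}
Put $L=\lambda w$ and let $\cT$ be the family of loops. The tree $T_s$ follows
the walk from $(0,s)$ for $2L$ steps. It accepts if the positions at times $L$
and $2L$ coincide, in which case $x$ lies in a loop. For uniform $s$, it reads a
given variable with probability at most $2/w$.

Suppose that the vectors $a_t$ span $\F_2^h$. Then there are $w2^{L-h}=2^L$
loops, so $\mu(\cT)=1$. By translation invariance each variable has load $1/w$.
Let $d_t\in\F_2^h$ be the difference of the positions at times $t$ and $L+t$. The
bits $b_0,\dots,b_{L-1}$ read in the first round are uniform, so
$d_0=\sum_tb_ta_t$ is uniform. While $d_t\neq0$, the walk reads a fresh variable
at time $L+t$. Thus $d_{t+1}=d_t+e_ta_t$, where the $e_t$ are fair bits,
independent of each other and of the first round. Once $d_t=0$, it remains zero.
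The rejection probability is therefore
\[
\epsilon(a)\triangleq\prob\Big(d_0+\sum_{i<t}e_ia_i\neq0\text{ for }0\leq t\leq L\Big),
\]
with $d_0,e_0,\dots,e_{L-1}$ independent and uniform.

Use this expression to define $\epsilon(a)$ for every wiring, and choose $a$
uniformly at random. A step from a nonzero value now hits zero with probability
$1/(2w)$. Hence $E(\epsilon(a))\leq e^{-\lambda/2}\leq\epsilon/2$, and
$\epsilon(a)\leq\epsilon$ with probability at least $1/2$. Since $L\geq3w$, the
vectors fail to span with probability at most $w2^{-L}\leq1/4$. So a suitable
wiring exists.
\end{IEEEproof}

This test is not exact, because an assignment may lie in several loops. To
exclude that, we follow all the walks from one layer. For $\tau\in\Z_L$ and
$0\leq t\leq L$, let $N(\tau,t)$ be the number of distinct nodes occupied after
$t$ steps by the $w$ walks which start in layer $\tau$. The next lemma is the
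analogue for our graph of the coalescence estimates in \cite{BSW05}.

\begin{lemma}\label{lem:coalesce}
Let $h\geq1$, $g=h+\lceil\log_2h\rceil+11$, and $L=2^g$. There is a wiring such
that, for uniform $x$ and an independent uniform $\tau\in\Z_L$,
\begin{gather}
\Lambda_u\triangleq\sum_{t=0}^{L-1}E_x(N(u-t,t))\leq2L\quad\text{for all }u\in\Z_L,\label{eq:Lambda}\\
\prob(N(\tau,L)>1)\leq1/8.\label{eq:merge}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Note that $2048hw\leq L<4096hw$ and $g\leq12h$. Choose both $a$ and $x$ uniformly
at random. Then different layers act as independent random maps, and $N(\tau,t)$
is the size of the image of a composition of $t$ of them. It is at most the
corresponding quantity for any block of consecutive layers among these $t$.

Two distinct nodes $(t,s)$ and $(t,s')$ have the same successor exactly when
$a_t=s+s'$ and $x_{t,s}\neq x_{t,s'}$. This has probability $1/(2w)$, and no
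three nodes have the same successor. So one step reduces a set of $N$ occupied
nodes by $N(N-1)/(4w)$ on average. By Jensen's inequality,
$n_t\triangleq E(N(\tau,t))-1$ satisfies $n_{t+1}\leq n_t-n_t(n_t+1)/(4w)$. This
implies both $n_{t+1}\leq n_t(1-1/(4w))$ and $1/n_{t+1}\geq1/n_t+1/(4w)$. Hence
\begin{equation}\label{eq:nt}
n_t\leq\min\{we^{-t/(4w)},\,4w/t\},\qquad1\leq t\leq L.
\end{equation}
In particular $n_L\leq we^{-512h}\leq1/24$. By Markov's inequality,
(\ref{eq:merge}) fails for at most a third of the wirings.

Now fix $u$. For $i=0,\dots,g-2$ put
\[
N_i=N(u-2^{i+1},2^i),\qquad\xi_i=\frac{2^i(N_i-1)}{16w}.
\]
The $\xi_i$ depend on disjoint blocks of layers, so they are independent. For
$2^{i+1}\leq t<2^{i+2}$ we have $N(u-t,t)\leq N_i$. Bounding the terms $t=0,1$ by
$w$, we get
\begin{equation}\label{eq:dyadic}
\Lambda_u\leq L+2w+32w\,E_x\Big(\sum_i\xi_i\Big).
\end{equation}
We claim that $\prob(\xi_i>j)\leq2^{-j}$ for each integer $j\geq1$. This is clear
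for $j>2^i$, as $N_i\leq w$. Otherwise the block defining $N_i$ contains $j$
disjoint blocks of length $\lfloor2^i/j\rfloor\geq2^i/(2j)$. If $\xi_i>j$, then
the image size of each of them exceeds $1+16jw/2^i$. By (\ref{eq:nt}) and
Markov's inequality, each of these $j$ independent events has probability at most
$1/2$. This proves the claim.

It follows that $E((3/2)^{\xi_i})\leq\sum_{j\geq1}(3/4)^j=3$. By Jensen's
inequality and independence, the average over $a$ of
$(3/2)^{E_x(\sum_i\xi_i)}$ is at most $3^{g-1}$. The fraction of wirings for which
$E_x(\sum_i\xi_i)>5g$ for some $u$ is therefore at most
\[
2^g\,3^{g-1}(2/3)^{5g}=\tfrac13(64/81)^g<\tfrac13.
\]
For all other wirings, (\ref{eq:dyadic}) gives
$\Lambda_u\leq L+162gw\leq L+1944hw\leq2L$ for every $u$. So some wiring satisfies
both (\ref{eq:Lambda}) and (\ref{eq:merge}).
\end{IEEEproof}

We now use this wiring to build an exact test. The layer from which the walks are
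followed must be random, to keep the load small. It must not depend on $s$, since
all trees have to accept the same set. We therefore attach it to the loop.

\begin{lemma}[Exact test]\label{lem:exact}
For every $h\geq1$ there is an exact test of order $h$, length $81920\,h2^h$, and
error $1/4$.
\end{lemma}
\begin{IEEEproof}
Take $g$, $L$, and the wiring from Lemma~\ref{lem:coalesce}. Besides the
variables $x_{t,s}$, introduce for each loop $\gamma$ a string $z_\gamma$ of $g$
variables, read as an element of $\Z_L$. Let $S_\tau(x)$ be the set of nodes
occupied at times $0,\dots,L-1$ by the walks which start in layer $\tau$. Call
$\tau$ \emph{good} for $x$ if
\[
N(\tau,L)=1\quad\text{and}\quad|S_\tau(x)|\leq16L.
\]
An assignment which agrees with $x$ on $S_\tau(x)$ produces the same walks for
these $L$ steps, so $\tau$ is good for both or for neither. One can decide whether
$\tau$ is good by reading at most $16L$ variables, all in $S_\tau(x)$: follow the
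walks, and answer no if one more variable is needed.

Suppose that some $\tau\in\{0,\dots,L-1\}$ is good for $x$. Then all walks from
layer $0$ coincide from time $\tau+L\leq2L$ onward. If $F$ is the map of layer
$0$ to itself given by $L$ steps, then $F^2$ is constant, and its value is the
only fixed point of $F$. We conclude:
\begin{itemize}
\item[$(*)$] If some layer is good for $x$, then $x$ lies in exactly one loop,
and every walk from layer $0$ traverses this loop between times $2L$ and $3L$.
\end{itemize}

Let $G$ be the set of assignments $(x,z)$ such that $x$ lies in a loop $\gamma$
and $z_\gamma$ is good for $x$. To each $(x,z)\in G$ associate the cube which
fixes, to their values under $(x,z)$, the variables of $\gamma$, of $z_\gamma$,
and of $S_{z_\gamma}(x)$. By $(*)$ this cube is well defined. Every assignment in
it belongs to $G$ and is associated with the same cube. Let $\cT$ be the set of
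these cubes. They are pairwise disjoint with union $G$, so $\mu(\cT)\leq1$.

The tree $T_s$ follows the walk from $(0,s)$ for $3L$ steps. It rejects if the
positions at times $2L$ and $3L$ differ. Otherwise the last $L$ steps form a loop
$\gamma$. The tree then reads $\tau=z_\gamma$ and accepts if and only if $\tau$
is good. By $(*)$, it accepts exactly the assignments of $G$. Its depth is at most
$3L+g+16L\leq20L\leq81920\,hw$. When it accepts, it has read all variables of the
cube of $\cT$ in which the assignment lies. So the width of $\cT$ is at most this
depth, and the load of a variable in $\cT$ is at most its probability of being
read.

It remains to check the third property of a test. If the tree rejects before
reading $\tau$, let $\tau$ be an independent uniform layer. Then $\tau$ is uniform
and independent of $(s,x)$. By $(*)$, the tree accepts whenever $\tau$ is good.
By (\ref{eq:Lambda}),
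\[
E(|S_\tau(x)|)=\frac1L\sum_{u\in\Z_L}\Lambda_u\leq2L.
\]
Markov's inequality and (\ref{eq:merge}) bound the rejection probability by
$1/8+1/8$. A given node of layer $u$ is read by the initial walk with probability
at most $3/w$. By translation invariance it belongs to $S_\tau(x)$ with
probability $\Lambda_u/(Lw)\leq2/w$. A variable of $z_\gamma$ is read only if $x$
lies in $\gamma$, which has probability $2^{-L}\leq1/w$.
\end{IEEEproof}

Inserting the two kinds of tests into the recursion gives the covers we need.

\begin{lemma}\label{lem:covers}
There is an absolute constant $K_0$ such that the following hold for every real
$W\geq1$.
\begin{enumerate}
\item For each $\epsilon\in(0,1/2]$ there is a cover of width at most $W$, mass
at most $1/(1-\epsilon)$, and load at most $K_0\ln(1/\epsilon)/W$.
\item There is a partition of width at most $W$ and load at most
$K_0\ln(2W)/W$.
\end{enumerate}
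\end{lemma}
\begin{IEEEproof}
Note that $1+\sum_{j\leq h}j\leq2^h$ and that $\cP_0$ has width one. With the
tests of Lemma~\ref{lem:approx}, the cover $\cP_h$ of Lemma~\ref{lem:lift} has
width at most $5\lambda2^h$. Take the largest $h\geq1$ with $5\lambda2^h\leq W$,
or $h=0$ if there is none. Then $5\lambda2^{h+1}>W$, so the load is at most
$150\lambda/W$. Moreover $\lambda\leq6\ln(1/\epsilon)$.

With the tests of Lemma~\ref{lem:exact} and $h\geq1$, the partition $\cP_h$ has
width at most $Ah2^h$, where $A=2\cdot10^5$. Take the largest $h\geq1$ with
$Ah2^h\leq W$, or $h=0$ if there is none. Then $A(h+1)2^{h+1}>W$ and
$h\leq\log_2W$. So the load is at most $30A\log_2(2W)/W$.
\end{IEEEproof}

A family $\cP$ of width at most $k$ can be \emph{padded} so that all cubes have
size $k$. For each cube $C$, take a complete decision tree of depth $k-|C|$ with
a new variable at every inner node, and replace $C$ by its conjunctions with the
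leaves. The function $U_\cP$ is unchanged, and in particular does not depend on
the padding variables. The old variables keep their loads, and by
(\ref{eq:onecube}) the new ones have load at most $\delta(\cP)$. The padded family
has $2^k\mu(\cP)$ cubes, and each variable occurs in at most $2^k\delta(\cP)$ of
them.

\begin{theorem}\label{thm:partition}
For every $k\geq2$ there are an integer $n$ and a partition of $\{0,1\}^n$ into
$2^k$ subcubes of codimension $k$ such that each coordinate is fixed in at most
$K_02^k\ln(2k)/k$ of the subcubes. In every partition of a Boolean cube into
subcubes of codimension $k$, some coordinate is fixed in at least $2(2^k-1)/k$ of
them.
\end{theorem}
\begin{IEEEproof}
For the first claim, pad the partition of Lemma~\ref{lem:covers} with $W=k$. For
the second, the two halves $v=0$ and $v=1$ have equal volume, so each coordinate
$v$ is fixed to $0$ and to $1$ equally often. A given subcube disagrees with each
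of the other $2^k-1$ in one of its $k$ fixed coordinates. One of these coordinates
is thus fixed to the opposite value at least $(2^k-1)/k$ times.
\end{IEEEproof}

In the next section we turn covers into regular formulas.

\section{Upper Bound on Threshold via Covers}\label{sec:upper}
We cannot equalize the degrees by adding satisfiable clauses, since that would
lower the fraction of violated ones. In the following lemma we identify variables
of different copies instead.

\begin{lemma}[Regularization]\label{lem:regular}
Let $k\geq4$, let $\cP$ be a nonempty family of width at most $k/4$, and let $r$
be an integer with
\begin{equation}\label{eq:rcond}
r\geq\max\{2^{k+1}\delta(\cP),\,k2^{k/2}\}.
\end{equation}
Then there are an integer $\nu\geq1$ and an $r$-regular $k$-SAT formula $\Phi$
with $\nu2^k\mu(\cP)$ distinct clauses, whose smallest and largest numbers of
violated clauses are $\nu\min U_\cP$ and $\nu\max U_\cP$. For fixed $k$ and $r$,
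the formula can be computed from $\cP$ in polynomial time.
\end{lemma}
\begin{IEEEproof}
\emph{Balancing.} Replace each variable $v$ by the sum $v'+v''$ modulo two of two
new variables. A cube $C$ becomes $2^{|C|}$ disjoint cubes of size
$2|C|\leq k/2$, among which each of their variables takes both values equally
often. The mass, the load, and the range of $U_\cP$ do not change. Pad the result,
and replace each cube by the clause which is violated exactly on it. We obtain a
formula $\Phi_0$ with $m_0=2^k\mu(\cP)$ clauses. By the padding, these are
distinct and $m_0$ is even. Every variable $v$ of $\Phi_0$ occurs the same number
$d_v$ of times with each sign. We call $d_v$ its \emph{weight}. We have
$d_v\leq2^{k-1}\delta(\cP)\leq r/4$ and $\sum_vd_v=km_0/2$.

Let $k_0=\lfloor k/2\rfloor$. Every padding tree has depth at least $k_0$. Call
the variables on the lowest $k_0$ levels of these trees \emph{small}, and all
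other variables \emph{large}. For $i\leq k_0$, the variables on the $i$th level
from the bottom have weight $2^{i-1}\leq r/k$. Their total weight is $m_0/2$,
because each clause contains exactly one of them. The large variables thus carry a
fraction $1-k_0/k\leq3/4$ of the total weight.

\emph{Packing.} Let $\Phi_1$ consist of $r!$ copies of $\Phi_0$ on disjoint
variables, and let $m_1=r!\,m_0$. We distribute its variables into
$\beta=km_1/(2r)$ bins, each of total weight exactly $r$. Note that $\beta$ is an
integer. For each large variable $v$ of $\Phi_0$, divide its $r!$ copies into
groups of $\lfloor r/d_v\rfloor$. A group has weight between $3r/4$ and $r$. So
there are at most $\beta$ groups, and we give each its own bin. Next insert the
small variables of weight greater than one, one at a time. The variables of weight
one have not been placed yet, so the total free room is at least $m_1/2$. Some bin
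therefore has room at least $m_1/(2\beta)=r/k$, which suffices. Finally the
variables of weight one fill all the bins exactly.

\emph{Identification.} Number the variables of $\Phi_1$ by $1,\dots,n_1$, and let
$q$ be the least odd prime above $n_1$. Take one copy of $\Phi_1$ for each
$i\in\Z_q^2$. In copy $i$, rename variable $j$ as
\[
\big(\text{the bin of }j,\;\,i+(j,j^2)\big).
\]
Let $\Phi$ be the conjunction of these copies. Each new variable stands for
exactly one copy of each member of its bin, so $\Phi$ is $r$-regular. Variables of
the same copy keep different names, so $\Phi$ is simple. For $i\neq i'$, the
equation $i+(j,j^2)=i'+(j',j'^2)$ determines $j-j'$, which is nonzero, and then
$j+j'$. So two copies share at most one variable, and all clauses are distinct.

An assignment of $\Phi$ induces an assignment on each of the $\nu=q^2r!$ copies of
$\Phi_0$. Hence it violates between $\nu\min U_\cP$ and $\nu\max U_\cP$ clauses. A
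bin contains copies of at most one large variable. So any assignment of the large
variables of $\Phi_0$ can be induced on all copies at once. The small variables do
not affect the number of violated clauses, and therefore both bounds are attained.
All steps take polynomial time when $k$ and $r$ are fixed.
\end{IEEEproof}

In the following theorem we obtain the upper bound on the threshold.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that the following hold for all $k\geq4$.
\begin{enumerate}
\item For every $p\in(0,1]$ and every integer $r\geq K\ln(2/p)2^k/k$, there is an
$r$-regular $k$-SAT formula which is not $p$-satisfiable.
\item For every integer $r\geq K2^k\ln k/k$, there is a flat $r$-regular $k$-SAT
formula.
\end{enumerate}
The formulas can be taken arbitrarily large and without repeated clauses.
Consequently (\ref{eq:main}) holds.
\end{theorem}
\begin{IEEEproof}
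Apply Lemma~\ref{lem:covers} with $W=k/4$. For the first part take the cover with
$\epsilon=p/2$, and for the second take the partition. Since
$k2^{k/2}\leq5\cdot2^k/k$ for all $k$, condition (\ref{eq:rcond}) holds in both
cases if $K$ is large enough. Apply Lemma~\ref{lem:regular}. In the first case
every assignment violates a fraction at least
\[
2^{-k}/\mu(\cP)\geq(1-p/2)2^{-k}>(1-p)2^{-k}
\]
of the clauses. In the second case every assignment violates exactly $\nu$ of the
$\nu2^k$ clauses. Disjoint copies give arbitrarily large formulas. Together with
Lemma~\ref{lem:lower}, this proves (\ref{eq:main}).
\end{IEEEproof}

\section{Hardness of Approximation}\label{sec:hard}
We use two standard results. The first is the PCP theorem in the form given in
\cite{Fei98}. There is an absolute constant $\theta\in(0,1)$ such that, for
$3$-SAT formulas in which each variable occurs in five clauses, it is NP-hard to
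distinguish satisfiable formulas from those in which every assignment violates at
least a fraction $\theta$ of the clauses. The second is the existence of explicit
expanders \cite[Ch.~21]{AB09}. There is an absolute constant $D$ such that, for
every $M$, one can construct in polynomial time a $D$-regular multigraph on $M$
vertices whose transition matrix has norm at most $1/2$ on the vectors of mean
zero.

As in \cite{KST93}, we attach the input formula at a clause which is the only one
violated by some assignment.

\begin{theorem}\label{thm:hard}
There is an absolute constant $K'$ with the following property. Fix $k\geq K'$,
$p\in[2^{-k/K'},1]$, and an integer $r\geq K'R(k,p)$. Then it is NP-hard to
distinguish satisfiable $r$-regular $k$-SAT formulas from $r$-regular $k$-SAT
formulas which are not $p$-satisfiable.
\end{theorem}
\begin{IEEEproof}
Let $\psi$ be a $3$-SAT formula as above, with clauses numbered $1,\dots,M$. Let
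$B_i$ be the cube on which clause $i$ is violated. Let $j$ be the least positive
integer with $4^{-j}\leq\theta p/4$, and let $H$ be the $j$th power of the expander
on $\{1,\dots,M\}$. Its degree $\Delta=D^j$ is at most $(2/p)^{K_1}$ for an
absolute constant $K_1$. Consider a set of vertices of density
$\theta'\geq\theta$, and let $\zeta$ be the fraction of vertices with no neighbor
in it. Applying the norm bound to the centered indicator of the set gives
$\zeta\theta'^2\leq4^{-j}\theta'$. Hence
\begin{equation}\label{eq:hit}
\zeta\leq p/4.
\end{equation}
Put $\kappa=\lfloor k/16\rfloor$. Our assumptions give $2/p\leq2^{2k/K'}$. So if
$K'$ is large enough, then $k\geq48$ and
\begin{equation}\label{eq:kappa}
\Delta2^{-\kappa}\leq p/4.
\end{equation}

Apply Lemma~\ref{lem:covers} with $W=k/8$ and $\epsilon=p/4$, and let $\cP$ be
whichever of the two covers has the smaller load. Then $\mu(\cP)\leq1/(1-p/4)$ and
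$2^k\delta(\cP)\leq16K_0R(k,p)$. This cover does not depend on $\psi$. Since
$\mu(\cP)<2$, some assignment $x^*$ lies in exactly one of its cubes, say $C^*$.

For each $i=1,\dots,M$ take a copy of $\cP$ on new variables, and a string $y_i$ of
$\kappa$ new variables. Replace the copy $C_i^*$ of $C^*$ by the cubes
\begin{align*}
&C_i^*\wedge(y_i=b),&&b\in\{0,1\}^\kappa,\ b\neq0,\\
&C_i^*\wedge(y_i=0)\wedge B_{i'},&&i'\text{ a neighbor of $i$ in }H,
\end{align*}
where neighbors are counted with multiplicity. Let $\cQ$ be the union of the $M$
resulting families. Its width is at most $k/8+k/16+3\leq k/4$. By
(\ref{eq:kappa}), the cubes in the second line have total mass at most
$(p/32)2^{-|C^*|}$ for each $i$. Thus $\mu(\cQ)\leq(1+p/32)M\mu(\cP)$. By
(\ref{eq:onecube}), the variables of the copies of $\cP$ and of the strings $y_i$
have load at most $2\delta(\cP)$. A variable of $\psi$ occurs in $5\Delta$ cubes of
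mass $2^{-|C^*|-\kappa-3}$, so its load is at most $\delta(\cP)$. For large $K'$,
condition (\ref{eq:rcond}) therefore holds for $\cQ$. Let $\Phi$ be the
$r$-regular formula which Lemma~\ref{lem:regular} produces from $\cQ$. It is
computed from $\psi$ in polynomial time.

Suppose that $\psi$ is satisfiable. Extend a satisfying assignment by $x^*$ on
every copy of $\cP$ and by $y_i=0$ for all $i$. The result lies in no cube of
$\cQ$, so $\Phi$ is satisfiable.

Suppose instead that every assignment violates at least a fraction $\theta$ of the
clauses of $\psi$. Fix an assignment of the variables of $\cQ$. By (\ref{eq:hit}),
at least $(1-p/4)M$ indices $i$ have a neighbor whose clause is violated. For each
such $i$ the assignment lies in a cube of the $i$th family. Indeed, it lies in a
cube of the $i$th copy of $\cP$, and if that cube is $C_i^*$, then it lies in one
of the replacements. Hence
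\[
\frac{\min U_\cQ}{\mu(\cQ)}\geq\frac{(1-p/4)^2}{1+p/32}>1-p,
\]
and $\Phi$ is not $p$-satisfiable.
\end{IEEEproof}

\section{Comparison of Bounds and Discussion}
Table~\ref{tb:bounds} lists the worst-case bounds next to the first moment bound
of \cite{RARS} for random regular formulas, written in terms of the literal
degree.

\begin{table}[h]
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|}
\hline
Literal degree $r$ & $r$-regular formulas\\
\hline
$r\leq(2^k/e-1)/k$ & all are satisfiable\\
\hline
$r<(2^k-1)/k$ & none is flat\\
\hline
$r\geq K\ln(2/p)\,2^k/k$ & some are not $p$-satisfiable\\
\hline
$r\geq K2^k\ln k/k$ & some are flat\\
\hline
$r>\frac{k2^{k-1}\ln2}{p+(1-p)\ln(1-p)}$ & almost none is $p$-satisfiable \cite{RARS}\\
\hline
\end{tabular}
\end{center}
\caption{Ranges of the literal degree, for $k\geq4$ and $p\in(0,1)$.}\label{tb:bounds}
\end{table}

For fixed $p$, the worst-case threshold has order $2^k/k$ in the degree, or
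$2^k/k^2$ in the clause density. This is smaller than the bound for random
formulas by a factor of order $k^2$. The dependence on $p$ also differs. As $p\to0$
the bound for random formulas grows like $1/p^2$, whereas our upper bound grows
like $\ln(1/p)$ and stops growing when $p$ is of order $1/k$. In particular, for
any fixed $p$, the range of degrees in which the guarantees of \cite{HSS11,HaS17}
give $p$-satisfiability can be extended by at most a constant factor. For large
$k$, and unless $\mathrm{P}=\mathrm{NP}$, the same limit applies to polynomial-time
algorithms even when the formula is promised to be satisfiable.

We have not determined the threshold uniformly in $p$. The two sides of
(\ref{eq:main}) differ by a factor of order $\min\{\ln(2/p),\ln k\}$, and we do not
know whether this factor is necessary. The simplest form of the question is whether
the logarithm can be removed from Theorem~\ref{thm:partition}. In our construction
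it is the cost of following all the walks from a layer until they merge, which is
also the source of the logarithm in the zero-error algorithm of \cite{BSW05}.

\end{document}
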